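# Can a Logging Policy Learn Its Way to the Optimum? Adaptive Design for Off-Policy Evaluation in Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A logging policy built from the true reward probabilities can evaluate a target policy far more precisely than an on-policy test. We ask whether a logger that lacks these probabilities can earn the same advantage by learning them as it collects data. For binary rewards and large action spaces, it cannot. Under any prior that is independent across context–action pairs, every adaptive design with any unbiased estimator is matched, up to a finite-population correction, by a fixed logging policy. In a single context with enough actions, we identify the exactly optimal design, and it never repeats an action. Without informative predictions, on-policy evaluation is asymptotically optimal for every distribution of reward probabilities, however large the oracle's advantage. These results rest on a new sharp inequality for sequential coin flipping. We extend them to biased estimators and, for uniform targets, determine the optimal error up to constants at larger budgets. Binary rewards are essential: with three reward levels, adaptivity can reduce the error by an unbounded factor.

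## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data gathered by a logging policy. Douglas, Persson and Provost (2026), henceforth DPP, study how to choose that logging policy when rewards are binary and the estimator is inverse propensity weighting (IPW). If the reward probabilities $\mu$ are known, logging in proportion to $\pi_t\sqrt\mu$ is optimal and improves on running the target policy $\pi_t$. If $\mu$ is unknown, running $\pi_t$ is minimax. If only noisy predictions are available, DPP recommend shrinking them to their posterior means.

As an illustration, consider a platform whose target policy spreads evenly over ten million context–action pairs, and which can afford one million impressions. About one pair in a hundred is streamed with probability $0.1$. The others are never streamed. A logger that knew the good pairs would have about one hundredth of the mean squared error (MSE) of an on-policy test. The platform does not know them, but an on-policy test will produce about a thousand streams, each of which identifies a good pair with certainty. It is tempting to return to those pairs and recover part of the hundredfold gain.

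Existing results do not say whether this works. DPP's minimax theorem concerns fixed policies, and its worst case has equal reward probabilities, so there is nothing to learn. Efficiency bounds for adaptive experiments use the true reward variances, so they permit essentially the whole gain. We show that in this example no adaptive design, with any unbiased estimator, improves on the on-policy test by more than one percent.

#### Summary of contributions.

Section 3 isolates the reason. To estimate the mean bias of a population of coins, it never pays to flip a coin twice, however the decision to do so depends on earlier flips.

In Section 4, we turn this into a finite-sample lower bound for all adaptive logging designs. The bound holds for all target policies at once and is attained exactly in a single context with enough actions. It shows that, in large action spaces with sparse rewards, DPP's posterior-mean policy is nearly optimal among all adaptive designs and unbiased estimators, even though it is frozen before logging starts.

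In Section 5, we remove unbiasedness through a local minimax bound. We also determine how the oracle's advantage becomes available as the budget grows.

In Section 6, we show that the conclusion fails for every reward scale with three or more levels.

## 2 Setting

The context set $\mathcal X$ and action set $\mathcal A$ are finite. Contexts arrive independently with probabilities $p(x)>0$. Serving action $a$ in context $x$ produces a fresh Bernoulli reward with mean $\mu(a,x)$. We write $j=(a,x)$ for a pair and put $w_j=p(x)\pi_t(a\mid x)$. The value of the target policy is $V=\sum_j w_j\mu_j$.

### 2.1 Adaptive Designs and Unbiased Estimators

A *design* runs for $N$ rounds. In round $i$, it chooses $A_i$ from the current context $X_i$, all earlier observations and a private random seed. It then observes $R_i$. Let $\tau_j$ be the number of times pair $j$ is served. Pilot studies, batched updates and bandit algorithms are all designs in this sense.

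An *estimator* $\hat V$ is any function of the log and the seed. It is *unbiased* if $\mathbb E_\mu\hat V=V$ for every $\mu\in[0,1]^{\mathcal A\times\mathcal X}$. IPW and doubly robust estimators have this property under overlap, provided their propensities and reward models are computed from earlier rounds. We let the designer know $p$, which only strengthens our lower bounds.

### 2.2 Objective: Minimize Average MSE

We describe what the designer knows at the start by a prior $G$ under which the $\mu_j$ are independent with arbitrary laws $G_j$. If reward predictions are available, $G_j$ is the law of $\mu_j$ given those predictions. Put

$$m_j=\mathbb E\mu_j,\qquad \sigma_j^2=m_j(1-m_j),\qquad \bar V=\sum_jw_jm_j,\qquad \omega=\operatorname{Var}_G(V)=\sum_jw_j^2\operatorname{Var}(\mu_j).$$

Unless stated otherwise, $0<m_j<1$. The objective is the average MSE, $\mathcal R_G=\mathbb E_G(\hat V-V)^2$. Its infimum over all designs and unbiased estimators is $\mathcal R_G^*$.

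Our benchmark is a fixed policy $\pi_l$ with overlap, combined with the centered IPW estimator

$$\hat V_c=\bar V+\frac1N\sum_{i=1}^N\frac{\pi_t(A_i\mid X_i)}{\pi_l(A_i\mid X_i)}\big(R_i-m(A_i,X_i)\big).$$

This estimator is unbiased. Under the prior, a reward from pair $j$ has mean $m_j$ and variance $\sigma_j^2$, so

$$\mathcal R_G=\frac{\Sigma(\pi_l)-\omega}{N},\qquad \Sigma(\pi_l):=\sum_xp(x)\sum_a\frac{\pi_t(a\mid x)^2\sigma(a,x)^2}{\pi_l(a\mid x)}.\tag{1}$$

We use the convention $0/0=0$. Let $Z_x=\sum_a\pi_t(a\mid x)\sigma(a,x)$. By Cauchy–Schwarz, $\Sigma$ is minimized by $\pi^\circ(a\mid x)=\pi_t(a\mid x)\sigma(a,x)/Z_x$, with minimum $\Sigma^\circ=\sum_xp(x)Z_x^2$.

The budget will enter our results through the index

$$\Lambda=N\omega/\Sigma^\circ .$$

For example, suppose that $w$ is uniform on $K$ pairs with a common prior supported in $[0,b]$. Then

$$\Lambda=\frac NK\cdot\frac{\operatorname{Var}(\mu)}{m(1-m)}\le \frac{Nb}{K}.\tag{2}$$

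Thus $\Lambda$ is small when even the best pairs would receive few *streams* under the target policy. With sparse rewards, this allows many impressions per pair.

## 3 The Learning–Coverage Tradeoff

Returning to a pair teaches the logger about that pair, and can concentrate effort where rewards are noisy. It also uses an impression that could have covered a new pair. With binary rewards, the second consideration always wins.

**Proposition 1 (One flip per coin).** *Let a coin have random bias $\mu$, with any law of mean $m\in(0,1)$. Flip it until a bounded, possibly randomized, stopping time $\tau$. Let $T$ be an estimate that satisfies $\mathbb E_\mu T=\mu$ for every $\mu\in[0,1]$. Then*

$$\mathbb E\tau\cdot\operatorname{Var}(T)\ \ge\ m(1-m),$$

*where both moments include the randomness of $\mu$. A single flip attains equality.*

*Proof.* See Online Appendix A.2.

The sequential Cramér–Rao inequality (Wolfowitz, 1947) gives only

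$$\operatorname{Var}(T)\ge\operatorname{Var}(\mu)+\mathbb E\big[\mu(1-\mu)/\mathbb E_\mu\tau\big].$$

When good coins are rare, the logger can follow up every success for a long time at almost no average cost, and the last term vanishes. In the introductory example, the resulting bound is too small by a factor of ten.

Our proof instead constructs a perturbation of the population that raises its mean and is hard to detect with *any* stopping rule. It moves the biases and reweights them at the same time. The two effects are balanced so that the first flip of a coin is always at least as informative, on average, as the later ones.

## 4 Logging Policy Design in Large Action Spaces

### 4.1 Arbitrary Adaptive Designs

Every design has average propensities $\bar\pi(a\mid x)=\mathbb E_G\tau_{(a,x)}/(Np(x))$. These form a logging policy.

**Proposition 2 (Adaptive lower bound).** *For every design, every target policy and every unbiased estimator,*

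$$\mathcal R_G\ \ge\ \sum_jw_j^2\left(\frac{\sigma_j^2}{\mathbb E_G\tau_j}-\operatorname{Var}(\mu_j)\right)=\frac{\Sigma(\bar\pi)}{N}-\omega .$$

*This also holds if some $m_j\in\{0,1\}$. The inequality is strict if some pair with $w_j>0$ and $\operatorname{Var}(\mu_j)>0$ is served twice with positive probability.*

*Proof.* See Online Appendix A.2.

By (1), replacing an adaptive design with the fixed policy $\bar\pi$ costs at most $\omega$. The same replacement works for all target policies, including those chosen after logging. Optimizing over $\bar\pi$ gives the following.

**Corollary 1 (Optimal design).** *For every $N$,*

$$(1-\Lambda)\frac{\Sigma^\circ}{N}\le\mathcal R_G^*\le\frac{\Sigma^\circ}{N}.$$

*If there is one context and $N\pi^\circ(a)\le1$ for all $a$, the lower bound is an equality. It is attained by serving $N$ distinct actions, chosen in advance with inclusion probabilities $N\pi^\circ(a)$. If also every $G_j$ is nondegenerate, any design that repeats an action in the target's support with positive probability is strictly worse.*

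*Proof.* See Online Appendix A.3.

### 4.2 Unknown $\mu$

Suppose the designer has no reason to expect more from one pair than from another.

**Corollary 2 (On-policy evaluation).** *If all $m_j$ are equal, every design and unbiased estimator has average MSE at least $1-\Lambda$ times that of running $\pi_t$ and reporting the mean reward.*

*Proof.* See Online Appendix A.3.

This holds for each prior separately, including those with extreme heterogeneity. It holds even if the designer knows the prior, although the on-policy test does not use it. In the introductory example, (2) gives $\Lambda\le0.01$.

### 4.3 Noisy $\mu$

With informative predictions, the $m_j$ are posterior means. DPP plug these into their rule for known $\mu$.

**Corollary 3 (Posterior shrinkage).** *Let $m_{\max}=\max_jm_j$ and suppose $\Lambda<1$. Ordinary IPW under the fixed policy $\pi_l\propto\pi_t\sqrt m$ satisfies*

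$$\mathcal R_G\le\frac{\mathcal R_G^*}{(1-m_{\max})(1-\Lambda)}.$$

*Proof.* See Online Appendix A.3.

So when rewards are sparse and $\Lambda$ is small, neither online updating nor a better unbiased estimator can add much to that policy.

Two extensions are immediate. First, suppose the target is drawn independently from a known distribution and revealed after logging. The bound in Proposition 2 is linear in the squares $\pi_t(a\mid x)^2$. Averaging it gives the same bound for DPP's pseudo-target $\sqrt{\mathbb E\,\pi_t^2}$. Second, suppose the $\mu_j$ are independent only given the parameters of a shared reward model. Proposition 2 then applies conditionally on those parameters. Adaptivity may help by learning the shared model, but, up to the correction term, it cannot beat a fixed policy that is given that model.

## 5 Logging Policy Design with Bias or Larger Budgets

### 5.1 Biased Estimators

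A biased estimator can simply report $\bar V$, which is accurate if the prior is exactly right. We therefore require accuracy over a small neighborhood of the prior.

**Definition 1 (Perturbation).** A law $G_j'$ is a *$\delta$-perturbation* of $G_j$ if there are random variables $\mu\sim G_j$, $\mu'\in[0,1]$ and $D\in[e^{-\delta},e^{\delta}]$ with two properties. First, $G_j'(\cdot)=\mathbb E[D\,\mathbf 1\{\mu'\in\cdot\}]$. Second, $\mu'$ and $1-\mu'$ are within a factor $e^{2\delta}$ of $\mu$ and $1-\mu$, respectively. A product prior is a $\delta$-perturbation of $G$ if each of its factors is one.

**Proposition 3 (Local minimax bound).** *Let $B=\max Z_x/\sigma(a,x)$ over pairs with positive weight, and let $\delta>0$. For every design and every estimator, biased or not, some $\delta$-perturbation $G'$ of $G$ satisfies*

$$\sqrt{\mathcal R_{G'}}\ \ge\ \sqrt{\frac{\Sigma^\circ}{N}\cdot\frac{e^{-3\delta}}{1+10B^2/(\delta^2N\Sigma^\circ)}}\ -\ \sqrt{e^{5\delta}\sum_jw_j^2\,\mathbb E\mu_j^2}.$$

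*The fixed policy $\pi^\circ$ with $\hat V_c$ has $\mathcal R_{G'}\le e^{3\delta}\Sigma^\circ/N$ for every $\delta$-perturbation $G'$.*

*Proof.* See Online Appendix A.4.

Consider $K$ equally weighted pairs with a fixed common prior, so that $B=1$. Let $N\to\infty$ with $N/K\to0$, and let $\delta\to0$ with $\delta^2N\to\infty$. The local minimax MSE over all designs and estimators is then $(1+o(1))\,m(1-m)/N$. The on-policy test attains it.

### 5.2 Larger Budgets

With enough data per action, learning must eventually help. The next result describes the transition.

**Proposition 4 (Optimal error at larger budgets).** *Suppose there is one context, $\pi_t$ is uniform on $K$ actions, and the $\mu_a$ are i.i.d. with any law on $[0,1/2]$. Define*

$$O=\mathbb E\Big(\frac1K\sum_a\sqrt{\mu_a}\Big)^2,\qquad F(y)=O+\mathbb E\big[\mu e^{-y\mu}\big].$$

*For every $n=N/K\ge2$,*

$$\frac{F(8n)}{700}\ \le\ N\mathcal R_G^*\ \le\ 6F(n/4).$$

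*The upper bound is achieved by a two-stage design that does not use the prior.*

*Proof.* See Online Appendix A.5.

The term $O$ is the second moment of IPW under DPP's oracle policy. The other term is the reward carried by actions that would show no stream in about $n$ impressions. The logger obtains the oracle's advantage on actions that have had time to reveal themselves, and pays the on-policy price for the rest. We have not optimized the constants.

## 6 Discussion

One might suspect that Corollary 2 holds merely because most actions are never seen. That explanation would apply to any reward scale, and it is false.

### 6.1 Rewards with Three Levels

Let rewards take values $r_1<r_2<r_3$, such as a dislike, no reaction and a like. Unbiasedness now refers to all reward distributions on these three values.

**Proposition 5 (Three reward levels).** *Suppose there is one context and $\pi_t$ is uniform on $K$ actions. For each $\varepsilon\in(0,1)$, there is an i.i.d. prior on the actions' reward distributions with $\omega=0$ and the following properties.*

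1. *On-policy evaluation is optimal among designs that ignore past rewards, combined with unbiased estimators.*
2. *For even $N$, an adaptive design with an unbiased estimator has at most $2(\varepsilon+2/N+1/K)$ times its average MSE.*

*Proof.* See Online Appendix A.6.

With three levels, one observation can reveal that an action is noisy, and follow-up observations can average that noise away without introducing bias. Since any two-level reward is an affine transformation of a binary one, Corollary 2 holds exactly for the reward scales with two levels.

## 7 Related work

The closest work is DPP, whose model and fixed designs we start from. Their optimality results compare fixed logging policies under IPW. Ours compare all adaptive designs and all unbiased estimators, or all estimators in the local minimax sense.

Adaptive Neyman allocation approaches the oracle design as the data per arm grow (Hahn, Hirano and Karlan, 2011; Zhao, 2023). Armstrong (2022) shows that no adaptive design beats the optimized oracle bound, and Li and Simchi-Levi (2026) characterize efficiency through average propensities. The oracle benchmark uses the true variances $\mu_j(1-\mu_j)$. Our bound uses $m_j(1-m_j)$, and its optimized value can be larger by an unbounded factor. Cai and Rafi (2024) show that small pilots can make plug-in allocation worse than balanced allocation. Lin, Ham and Bojinov (2026) give finite-sample conditions under which post-pilot designs improve on uniform sampling. Both analyze particular procedures. Carpentier and Munos (2012) give a worst-case lower bound on the rate of regret against the oracle. Our bound is specific to each prior and has the exact constant.

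Minimax bounds for OPE with a given logging policy appear in Li, Munos and Szepesvári (2015) and Wang, Agarwal and Dudík (2017). The latter shows that IPW is optimal up to constants when the context space is too rich for rewards to be learned. There the logger cannot choose to revisit a pair, which is the option we study.

Proposition 2 has the form of the Godambe–Joshi (1965) bound in survey sampling, and $\hat V_c$ is the classical difference estimator. That bound concerns samples chosen in advance, with one value per unit. We show that it survives outcome-dependent repeated measurement precisely for two-level outcomes.

Sequential unbiased estimation for a coin of fixed bias goes back to Wolfowitz (1947) and DeGroot (1959). Lee and Valiant (2021) study adaptive sampling from a population of coins, and we borrow their strategy of bounding the information from each coin by its expected number of flips. They estimate the fraction of coins above a threshold, and Nguyen (2027) treats convex measures of dispersion. Repeated flips are necessary for those targets. Dorner and Hardt (2024) show that single labels beat majority votes for comparing classifiers, a related conclusion for a different, nonadaptive problem. We have not found Proposition 1, or the perturbation behind it, in this literature.

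## 8 Conclusion and Future Work

In a large action space with binary rewards, the advantage of a well-designed logging policy comes from information that predates the log or is shared across pairs. A logger cannot generate that advantage by revisiting individual pairs until those pairs have had time to produce streams.

**Limitations.** We assume stationary rewards, and independence across pairs given any shared model. The optimal error is exact under the condition in Corollary 1 and asymptotically exact as $\Lambda\to0$. At larger budgets, we determine it only up to constants and only in the setting of Proposition 4.

**Future work.** It would be useful to find the exact optimal error when $\Lambda$ is of order one. We also do not know whether on-policy logging is exactly optimal for sequential tests of policy value at high confidence.

## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

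Cai, Y., & Rafi, A. (2024). On the performance of the Neyman allocation with small pilots. *Journal of Econometrics*.

Carpentier, A., & Munos, R. (2012). Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095.

DeGroot, M. H. (1959). Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 30.

Dorner, F. E., & Hardt, M. (2024). Don't label twice: Quantity beats quality when comparing binary classifiers on a budget. *ICML*.

Douglas, C., Persson, J., & Provost, F. (2026). Logging policy design for off-policy evaluation. arXiv:2605.15108.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Godambe, V. P., & Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations. I. *Annals of Mathematical Statistics*, 36.

Hahn, J., Hirano, K., & Karlan, D. (2011). Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics*, 29.

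Lee, J. C. H., & Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

Li, J., & Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.

Li, L., Munos, R., & Szepesvári, C. (2015). Toward minimax off-policy value estimation. *AISTATS*.

Lin, Y.-S. W., Ham, D. W., & Bojinov, I. (2026). Benefits and costs of adaptive sampling. arXiv:2604.24652.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20.

Nguyen, S. P. (2027). Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

Wang, Y.-X., Agarwal, A., & Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics*, 18.

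Zhao, J. (2023). Adaptive Neyman allocation. arXiv:2309.08808.

---

# Online Appendix

## A Proofs

For a number $z\in[0,1]$, we write $\bar z=1-z$.

### A.1 The Least Favorable Perturbation

Let $\mu$ have a law $P$ supported on at most two points of $[0,1]$, with mean $m\in(0,1)$. Put $q(z)=m\bar z+\bar mz$ and define

$$\begin{aligned}
m\le\tfrac12:&\qquad \gamma(z)=\frac{\bar m}{q(z)\,\mathbb E[\bar\mu/q(\mu)]},& h(z)&=\bar m-\gamma(z)\bar z,\\
m\ge\tfrac12:&\qquad \gamma(z)=\frac{m}{q(z)\,\mathbb E[\mu/q(\mu)]},& h(z)&=\gamma(z)z-m.
\end{aligned}$$

At $m=1/2$, both lines give $\gamma=1$ and $h(z)=z-1/2$.

A *record* $(s,f)$ consists of $s$ successes and $f$ failures. We consider only records of positive probability. Let $\mathbb E_{s,f}$ denote expectation under the posterior, which is proportional to $P(z)z^s\bar z^f$. Define

$$U(z;s,f)=h(z)+\gamma(z)(s\bar z-fz),\qquad M(s,f)=\mathbb E_{s,f}\,U(\mu;s,f).$$

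Thus $M$ is the score of the perturbation that changes the log weight of $z$ at rate $h(z)$ and its log odds at rate $\gamma(z)$. The *drift* of a function of the record is its expected change after one more flip, given the record.

**Lemma 1 (Information per flip).**

1. *We have $\mathbb Eh(\mu)=0$, $\mathbb E[\mu h(\mu)+\gamma(\mu)\mu\bar\mu]=m\bar m$, $|h|\le1$ and $0<\gamma\le2$.*
2. *The function $M$ has zero drift. There is a function $\Phi\ge M^2$ with $\Phi(0,0)=0$ whose drift is at most $m\bar m$ at every record.*
3. *If $P$ has two atoms, the drift of $\Phi$ is strictly less than $m\bar m$ at every record other than $(0,0)$.*

*Proof.* Exchanging successes and failures swaps the two definitions and changes the signs of $U$ and $M$. We may therefore assume $m\le1/2$. Write $\gamma=c/q$ and $g(z)=\gamma(z)\bar z$, so that $h=\bar m-g$.

*Step 1: elementary bounds.* The choice of $c$ gives $\mathbb Eg=\bar m$, so $\mathbb Eh=0$. Also $zh(z)+\gamma(z)z\bar z=\bar mz$, which gives the second identity.

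The function $\bar z/q(z)$ has second derivative $2\bar m(1-2m)/q(z)^3\ge0$. Jensen's inequality gives $\mathbb E[\bar\mu/q(\mu)]\ge1/(2m)$, so $c\le2m\bar m$. Since $q\ge m$, we get $0\le g\le\gamma\le2\bar m$. This proves part 1.

By the inequality of arithmetic and geometric means, $q(z)^2\ge4m\bar mz\bar z$, strictly unless $z=m$. Hence

$$\eta(z):=m\bar m-\gamma(z)^2z\bar z\ \ge0,\qquad\text{strictly unless }z=m.\tag{3}$$

A flip with outcome $R$ adds $\gamma(\mu)(R-\mu)$ to $U$. This increment has mean zero given $\mu$ and the record. So $M$ has zero drift, and $\mathbb E_{s,f}U^2$ has drift $m\bar m-\mathbb E_{s,f}\,\eta$.

If $P$ has one atom, $\Phi=U^2$ now proves part 2. From here on, let the atoms be $\alpha<m<\beta$.

*Step 2: the function $\Phi$.* Put $\rho=m/\bar m\le1$ and $u_f=\max(1-f\rho,0)$. The identity $\gamma q=c$ reads $\gamma(z)z=c/\bar m-\rho g(z)$. Therefore

$$U(z;1,0)=\bar m,\qquad U(z;0,f)=\bar m-fc/\bar m-(1-f\rho)g(z).\tag{4}$$

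Define

$$\Phi(s,f)=\mathbb E_{s,f}U^2-\mathbf 1\{s=0\}\,u_f^2\operatorname{Var}_{0,f}(g).$$

By (4), the subtracted term is at most $\operatorname{Var}_{s,f}(U)$, with equality at $(0,0)$, $(1,0)$ and $(0,1)$. So $\Phi\ge M^2$, with equality at these three records.

We have $M(0,0)=0$ and $M(1,0)=\bar m$. Zero drift then forces $M(0,1)=-m$. Hence $\Phi(0,0)=0$, and the drift of $\Phi$ at $(0,0)$ is exactly $m\bar m^2+\bar mm^2=m\bar m$.

When $s\ge1$, the drift is $m\bar m-\mathbb E_{s,f}\,\eta$. This is less than $m\bar m$ by (3).

It remains to treat the records $(0,f)$. Put $Q_f=\mathbb E\bar\mu^f$ and $\psi_f=Q_f\,u_f^2\operatorname{Var}_{0,f}(g)$. The next flip fails with probability $Q_{f+1}/Q_f$, so the drift at $(0,f)$ is

$$m\bar m-\frac{\mathbb E[\bar\mu^f\eta(\mu)]-(\psi_f-\psi_{f+1})}{Q_f}.\tag{5}$$

Taking $f=0$ shows that $\psi_0-\psi_1=\mathbb E\eta$. We will prove that

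$$\psi_f-\psi_{f+1}\le\bar\beta^f(\psi_0-\psi_1)\qquad(f\ge1).\tag{6}$$

Since $\bar\alpha>\bar\beta$ and $\eta(\alpha)>0$, we have $\bar\beta^f\,\mathbb E\eta<\mathbb E[\bar\mu^f\eta]$. So (5) and (6) will complete the proof.

*Step 3: proof of (6).* If $\beta=1$, then $\psi_f=0$ for $f\ge1$ and (6) holds. Otherwise, the variance formula for a two-point law gives

$$\psi_f=\operatorname{Var}(g)\,\frac{u_f^2}{W_f},\qquad W_f=P(\alpha)\bar\beta^{-f}+P(\beta)\bar\alpha^{-f}.$$

Here $W_0=1$ and $W_1=\bar m/(\bar\alpha\bar\beta)$. We use four inequalities:

- $W_f\ge W_1^f$, by Jensen's inequality.
- $0\le W_{f+1}-W_f\le\bar\beta^{-f}(W_1-1)$, because $1\le\bar\alpha^{-1}\le\bar\beta^{-1}$.
- $u_f\le(1-\rho)^f\le\bar m^f$, because $\rho\ge m$.
- $0\le u_f^2-u_{f+1}^2\le u_f(1-u_1^2)$.

For the last one, note that $(1-x-y)_+\le(1-x)_+(1-y)$ for $x\ge0$ and $y\in[0,1]$. Hence

$$u_f^2-u_{f+1}^2=\int_0^12\rho\,(1-f\rho-y\rho)_+\,dy\le u_f\int_0^12\rho\,(1-y\rho)\,dy=u_f(1-u_1^2).$$

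Combining the four inequalities and using $\bar m/W_1=\bar\alpha\bar\beta\le\bar\beta$, we obtain

$$\begin{aligned}
\frac{u_f^2}{W_f}-\frac{u_{f+1}^2}{W_{f+1}}
&=\frac{u_f^2-u_{f+1}^2}{W_{f+1}}+u_f^2\,\frac{W_{f+1}-W_f}{W_fW_{f+1}}\\
&\le\Big(\frac{\bar m}{W_1}\Big)^{f}\frac{1-u_1^2}{W_1}+\Big(\frac{\bar m}{W_1}\Big)^{2f}\bar\beta^{-f}\,\frac{W_1-1}{W_1}\\
&\le\bar\beta^f\Big(1-\frac{u_1^2}{W_1}\Big).
\end{aligned}$$

Multiplying by $\operatorname{Var}(g)$ gives (6). ∎

### A.2 Proof of Propositions 1 and 2

*Step 1: reduction to two atoms.* We use the decomposition familiar from Skorokhod embedding. Every law $H$ with mean $m$ is a mixture of laws with mean $m$ and at most two atoms.

To construct it, give weight $H(\{m\})$ to the point mass at $m$. If $H$ is nondegenerate, give weight

$$\frac{(\beta-\alpha)\,H(d\alpha)H(d\beta)}{\mathbb E(\mu-m)_+}$$

to the law with mean $m$ on $\{\alpha,\beta\}$, for $\alpha<m<\beta$. That law puts mass $(m-\alpha)/(\beta-\alpha)$ on $\beta$. Integrating, and using $\mathbb E(\mu-m)_+=\mathbb E(m-\mu)_+$, recovers $H$.

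Generate each $\mu_j$ by first drawing such a component $P_j$ of $G_j$, independently across pairs. Let $h_j,\gamma_j,\Phi_j$ be the functions of Lemma 1 for $P_j$. Let $U_j$ and $M_j$ be the values of $U(\mu_j;\cdot)$ and $M$ at the final record $(s_j,f_j)$ of pair $j$. Pairs with $m_j\in\{0,1\}$ contribute zero to the bound, and we omit them.

*Step 2: information.* Let $\mathcal F_i$ be generated by the components, the seed and the first $i$ rounds. Given the seed, the probability of a log is $\prod_j\mu_j^{s_j}\bar\mu_j^{f_j}$ times a factor free of $\mu$. So, given $\mathcal F_i$, the $\mu_j$ are independent and have the posteriors used in Lemma 1. In particular, $M_j=\mathbb E[U_j\mid\mathcal F_N]$.

The scores of the current records are bounded martingales that start at zero. Only one of them changes in each round. Hence $\mathbb EM_j=0$ and $\mathbb E[M_jM_k]=0$ for $j\ne k$. Summing the drift of $\Phi_j$ over the rounds in which $j$ is served gives

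$$\mathbb EM_j^2\le\sigma_j^2\,\mathbb E\tau_j.\tag{7}$$

*Step 3: unbiasedness.* There are finitely many logs, so $\mathbb E_\mu\hat V$ is a finite linear combination of the products $\prod_j\mu_j^{s_j}\bar\mu_j^{f_j}$. Apply $\mu_j\bar\mu_j\,\partial/\partial\mu_j$ to the polynomial identity $\mathbb E_\mu\hat V=V$. This gives

$$\mathbb E_\mu\big[\hat V(s_j\bar\mu_j-f_j\mu_j)\big]=w_j\mu_j\bar\mu_j .$$

By independence and part 1 of Lemma 1,

$$\mathbb E[\hat VM_j]=\mathbb E[\hat VU_j]=\mathbb E\big[Vh_j(\mu_j)+w_j\gamma_j(\mu_j)\mu_j\bar\mu_j\big]=w_j\sigma_j^2.$$

In particular, $\mathbb EM_j^2>0$ whenever $w_j>0$.

*Step 4: conclusion.* We may assume $\mathcal R_G<\infty$. Unbiasedness gives $\mathbb E(\hat V-\bar V)^2=\mathcal R_G+\omega$. By Bessel's inequality and (7),

$$\mathcal R_G+\omega\ \ge\ \sum_{j:w_j>0}\frac{(w_j\sigma_j^2)^2}{\mathbb EM_j^2}\ \ge\ \sum_j\frac{w_j^2\sigma_j^2}{\mathbb E\tau_j}.$$

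For strictness, observe that the first reward from pair $j$ is Bernoulli$(m_j)$ whatever $P_j$ is. So the event $\{\tau_j\ge2\}$ is independent of $P_j$. If $G_j$ is nondegenerate, $P_j$ has two atoms with positive probability. If also $\Pr(\tau_j\ge2)>0$, part 3 of Lemma 1 makes (7) strict. This proves Proposition 2.

For Proposition 1, take one context and two actions, with weights one and zero. Serve the first action until time $\tau$ and the second afterwards. Proposition 2 gives $\operatorname{Var}(T)=\mathcal R_G+\omega\ge m\bar m/\mathbb E\tau$. ∎

### A.3 Proof of Corollaries 1–3

The two bounds in Corollary 1 follow from Proposition 2, the inequality $\Sigma(\bar\pi)\ge\Sigma^\circ$, and (1).

Suppose there is one context and $N\pi^\circ(a)\le1$ for all $a$. Lay intervals of lengths $N\pi^\circ(a)$ end to end on $[0,N)$. Draw $\xi$ uniformly from $[0,1)$, and serve the actions whose intervals contain $\xi,\xi+1,\dots,\xi+N-1$ (Madow, 1949). These actions are distinct and have the required inclusion probabilities. So $\hat V_c$, computed with $\pi_l=\pi^\circ$, is unbiased.

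Given the selected actions, the residuals $R_i-m(A_i)$ are independent and centered under the prior. Hence

$$\mathcal R_G+\omega=\mathbb E(\hat V_c-\bar V)^2=\frac1{N^2}\sum_aN\pi^\circ(a)\,\frac{\pi_t(a)^2\sigma_a^2}{\pi^\circ(a)^2}=\frac{\Sigma^\circ}{N}.$$

The last claim of Corollary 1 follows from the strictness statement in Proposition 2.

For Corollary 2, equal $m_j$ imply that $\pi^\circ=\pi_t$ and that $\hat V_c$ is the mean reward. Its average MSE is at most $\Sigma^\circ/N$ by (1), so Corollary 1 applies.

For Corollary 3, bound the variance of IPW by its second moment:

$$N\mathcal R_G\le\sum_xp(x)\Big(\sum_a\pi_t(a\mid x)\sqrt{m(a,x)}\Big)^2\le\frac{\Sigma^\circ}{1-m_{\max}}.$$

Now apply Corollary 1. ∎

### A.4 Proof of Proposition 3

Under a $\delta$-perturbation, the new mean $m_j'$ satisfies $m_j'\le e^{3\delta}m_j$ and $1-m_j'\le e^{3\delta}\bar m_j$. A reward from pair $j$ therefore has

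$$\mathbb E_{G'}(R-m_j)^2=m_j'\bar m_j^2+(1-m_j')m_j^2\le e^{3\delta}\sigma_j^2.$$

Bounding the variance of each term of $\hat V_c$ by its second moment proves the upper bound. Similarly,

$$\operatorname{Var}_{G'}(V)\le e^{5\delta}\sum_jw_j^2\,\mathbb E\mu_j^2.\tag{8}$$

*A curve of priors.* Let a law $P$ with at most two atoms evolve as follows. Each atom $z$, with weight $P_z$, obeys

$$\dot z=\gamma(z)z\bar z,\qquad \dot P_z=h(z)P_z,$$

where $\gamma$ and $h$ are recomputed from the current law.

This vector field is locally Lipschitz, because its two smooth formulas agree at $m=1/2$. Total weight is preserved because $\mathbb Eh=0$. The logarithms of the weights move at speed at most one. Atoms at $0$ or $1$ stay fixed, and for other atoms $\log z$ and $\log\bar z$ move at speed at most two. The atoms solve the same scalar equation, so they never meet. The solution therefore exists for all times, and at time $y$ it is a $|y|$-perturbation of the initial law.

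By part 1 of Lemma 1, the mean obeys $\dot m=m\bar m$. The likelihood of a record is $\sum_zP_zz^s\bar z^f$, and its logarithmic derivative is $M(s,f)$ for the current law.

Put $\kappa_j=Z_x/\sigma_j$ for pairs $j=(a,x)$ with $w_j>0$, and $\kappa_j=0$ otherwise. For $|\theta|\le\delta/B$, run every component of $G_j$ for time $\kappa_j\theta$, keeping the mixing distribution fixed. The resulting product prior $G^\theta$ is a $\delta$-perturbation of $G$.

All components of $G_j$ have the same mean $m_j(\theta)$ after this evolution. Its log odds have moved by at most $\delta$, so $\sigma_j^2(\theta):=m_j(\theta)(1-m_j(\theta))$ is within a factor $e^\delta$ of $\sigma_j^2$.

*The van Trees inequality.* Condition on the seed and on the initial components, whose laws do not depend on $\theta$. The log then has a finite distribution with constant support and continuously differentiable probabilities. Its score is $\sum_j\kappa_jM_j$. By Step 2 of Appendix A.2, which does not use unbiasedness, its Fisher information satisfies

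$$I(\theta)\le\sum_j\kappa_j^2\sigma_j^2(\theta)\,\mathbb E_\theta\tau_j\le e^\delta\sum_xZ_x^2\,Np(x)=e^\delta N\Sigma^\circ.$$

The function $\phi(\theta)=\sum_jw_jm_j(\theta)$ satisfies

$$\phi'(\theta)=\sum_jw_j\kappa_j\sigma_j^2(\theta)\ge e^{-\delta}\Sigma^\circ.$$

Give $\theta$ the squared-cosine density on $[-\delta/B,\delta/B]$. It vanishes at the endpoints and has Fisher information $J\le10B^2/\delta^2$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies $\mathbb E(\hat V-\phi(\theta))^2\ge(\mathbb E\phi')^2/(\mathbb EI+J)$.

Our bounds on $I$ and $\phi'$ do not depend on the conditioning. After removing it, we conclude that some $\theta$ satisfies

$$\mathbb E_{G^\theta}\big(\hat V-\phi(\theta)\big)^2\ge\frac{\Sigma^\circ}{N}\cdot\frac{e^{-3\delta}}{1+10B^2/(\delta^2N\Sigma^\circ)}.$$

Since $\phi(\theta)=\mathbb E_{G^\theta}V$, the triangle inequality in $L^2$ and (8) finish the proof. ∎

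### A.5 Proof of Proposition 4

*Upper bound.* Serve every action $k=\lfloor n/2\rfloor\ge n/4$ times, and let $Y_a$ be its number of successes. For the remaining rounds, of which there are at least $N/2$, use

$$\pi_l(a)=\frac1{2K}+\frac{\sqrt{Y_a}}{2\sum_b\sqrt{Y_b}}.$$

If all $Y_b=0$, use the uniform policy. Report IPW from these remaining rounds. It is unbiased, and given $\mu$,

$$N\cdot\mathrm{MSE}\le\frac{2}{K^2}\sum_a\mu_a\,\mathbb E_\mu[1/\pi_l(a)].$$

Fix $a$ with $\mu_a>0$. We have $\Pr_\mu(Y_a=0)\le e^{-k\mu_a}$ and

$$\mathbb E_\mu[1/Y_a;\,Y_a\ge1]\le2\,\mathbb E_\mu[1/(Y_a+1)]\le\frac2{k\mu_a}.$$

For $b\neq a$, independence and Jensen's inequality give $\mathbb E_\mu[\sqrt{Y_b/Y_a};\,Y_a\ge1]\le\sqrt{2\mu_b/\mu_a}$. This bound is trivial for $b=a$. Hence

$$\mathbb E_\mu[1/\pi_l(a)]\le2Ke^{-k\mu_a}+2\sqrt2\sum_b\sqrt{\mu_b/\mu_a}.$$

Averaging over $\mu$ gives $N\mathcal R_G\le4\,\mathbb E[\mu e^{-k\mu}]+4\sqrt2\,O\le6F(n/4)$.

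*Lower bound.* Fix a design and an unbiased estimator. Apply Proposition 2 to each point-mass prior. Cauchy–Schwarz and $\bar\mu_a\ge1/2$ give

$$N\mathcal R_G\ge O/2.\tag{9}$$

Put $\lambda=1/(8n)\le1/16$. Suppose first that $\Pr(\mu\le\lambda/2)<1/2$. Then $O\ge(\mathbb E\sqrt\mu)^2\ge\lambda/8$, while $\mathbb E[\mu e^{-8n\mu}]\le\lambda/e\le3O$. So $F(8n)\le8N\mathcal R_G$. From now on, assume $\Pr(\mu\le\lambda/2)\ge1/2$.

*Actions with small means.* Condition on the set $L=\{a:\mu_a\le\lambda\}$ and on all $\mu_a$ outside it. The conditional prior is a product. Actions in $L$ have mean $m'=\mathbb E[\mu\mid\mu\le\lambda]$ and variance at most $\lambda m'$. The other actions contribute nonnegative terms to Proposition 2.

Put $r=\Pr(\mu\le\lambda)\ge1/2$. Proposition 2, Cauchy–Schwarz and $\mathbb E|L|^2\ge r^2K^2$ give

$$N\mathcal R_G\ge\frac{\mathbb E\big[m'(1-m')|L|^2-N\lambda m'|L|\big]}{K^2}\ge rm'\Big(r(1-m')-\frac18\Big)\ge\frac14\,\mathbb E[\mu;\,\mu\le\lambda].\tag{10}$$

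*Actions with larger means.* The average MSE is at least the expected posterior variance of $V$. This equals $K^{-2}\sum_a\mathbb E\operatorname{Var}(\mu_a\mid\text{log})$.

Generate each action's sequence of rewards in advance. With probability at least $\frac12(1-2n\lambda)=\frac38$, its first $\lfloor4n\rfloor$ rewards are all zero. At most $K/4$ actions are served more than $4n$ times. So, in expectation, at least $K/8$ actions finish with a record $(0,f)$ with $f\le4n$.

Let $\mu'$ be an independent copy of $\mu$. At such a record, the posterior variance is

$$\begin{aligned}
\frac{\mathbb E[(\mu-\mu')^2(1-\mu)^f(1-\mu')^f]}{2\,(\mathbb E(1-\mu)^f)^2}
&\ge\mathbb E\big[(1-\mu')^f;\,\mu'\le\lambda/2\big]\cdot\mathbb E\big[(\mu/2)^2(1-\mu)^f;\,\mu>\lambda\big]\\
&\ge\frac38\cdot\frac\lambda4\,\mathbb E\big[\mu e^{-8n\mu};\,\mu>\lambda\big].
\end{aligned}$$

The last step uses $1-\mu\ge e^{-2\mu}$ on $[0,1/2]$. Therefore

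$$N\mathcal R_G\ge\frac3{2048}\,\mathbb E\big[\mu e^{-8n\mu};\,\mu>\lambda\big].\tag{11}$$

Combining (9)–(11) gives $F(8n)\le(2+4+683)N\mathcal R_G\le700N\mathcal R_G$. ∎

### A.6 Proof of Proposition 5

Independently, let each action be *noisy* with probability $\varepsilon$. A noisy action has the law on $\{r_1,r_3\}$ with mean $r_2$, whose variance is $v=(r_3-r_2)(r_2-r_1)$. Every other action always returns $r_2$. Then $V=r_2$, so $\omega=0$, and the on-policy MSE is $\varepsilon v/N$.

*Nonadaptive designs.* If the design ignores past rewards, $\nu_a=\mathbb E\tau_a$ does not depend on which actions are noisy. Fix the noisy set, and hold the other actions at the constant $r_2$. After an affine change of scale, Proposition 2 with a point-mass prior gives a conditional MSE of at least $K^{-2}\sum_{a\text{ noisy}}v/\nu_a$. Averaging gives at least $\varepsilon vK^{-2}\sum_a1/\nu_a\ge\varepsilon v/N$.

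*The adaptive design.* Put $k=N/2$ and run $\pi_t$ for $k$ rounds. Flag each round whose reward differs from $r_2$, and let $C$ be the number of flags. For each flagged round separately, serve its action $\lfloor k/C\rfloor$ more times. Discard any unused rounds.

For an unflagged round, put $T_i=r_2$. For a flagged round, let $T_i$ be the average of those rewards, among $R_i$ and its follow-ups, that differ from $r_2$. Report $k^{-1}\sum_iT_i$.

Fix any reward distributions. Condition on the actions and on which rewards equal $r_2$. For each flagged round, the rewards being averaged are then i.i.d. and include $R_i$. So $T_i$ and $R_i$ have the same conditional mean, and the estimator is unbiased.

Under our prior, a round is flagged exactly when its action is noisy. Given the noisy set and the actions, the flagged $T_i$ are independent, with mean $r_2$ and variance $v/(1+\lfloor k/C\rfloor)\le vC/k$. Also,

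$$\mathbb EC^2\le k\varepsilon+k^2(\varepsilon^2+\varepsilon/K).$$

The average MSE is therefore at most

$$\frac{v\,\mathbb EC^2}{k^3}\le\frac{\varepsilon v}{N}\cdot2\Big(\varepsilon+\frac2N+\frac1K\Big).\qquad∎$$
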